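# Policy Iteration for Equilibrium Riccati Equations with Matched Noise: Global Convergence for Lipschitz Weights and Divergence for Hölder Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equilibrium Riccati equation (ERE) of a time-inconsistent stochastic linear-quadratic problem is a fixed point equation for the feedback gain, and its Picard iteration is policy iteration. Because policy improvement fails, this iteration has been known to converge only when it is restarted on successive short intervals. We study it on the whole time horizon, without damping or truncation. We assume the standard positivity conditions, Lipschitz dependence of the weights on the initial time, and a matching condition on the state-dependent noise. The last condition holds for all deterministic problems, all problems with only control-dependent noise, and all problems with a scalar state. We prove that the iteration converges uniformly from every bounded initial strategy. If that strategy has cost at most $M$, then after $O(\log(2+M))$ steps the error decays like $\mathcal C^j/(2j)!$, and both orders are optimal. The proof replaces policy improvement by a maximum principle in the iteration index. We also show that Lipschitz continuity cannot be weakened to Hölder continuity. There is a two-dimensional deterministic problem, with weights that are Hölder continuous of every order less than one, whose ERE is uniquely solvable while the iterates started from zero diverge doubly exponentially.

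## 1 Introduction

Let $T>0$, and let $W$ be a one-dimensional standard Brownian motion. Consider the controlled equation
$$
dX(s)=[A(s)X(s)+B(s)u(s)]ds+[C(s)X(s)+D(s)u(s)]dW(s),\qquad X(t)=x,\tag{1.1}
$$
with state in $\mathbb R^n$ and control in $\mathbb R^m$, together with the cost
$$
J(t,x;u)=\mathbb E_t\Big[\int_t^T\big(\langle Q(t,s)X,X\rangle+\langle R(t,s)u,u\rangle\big)ds+\langle G(t)X(T),X(T)\rangle\Big].\tag{1.2}
$$
The weights depend on the initial time $t$, so this linear-quadratic (LQ) problem is *time-inconsistent*. Following Strotz [13], one looks for a *closed-loop equilibrium strategy*: a feedback $u=\Theta X$ from which no deviation on $[t,t+\varepsilon]$ lowers $J(t,\cdot)$ to first order in $\varepsilon$.

A *strategy* is a function $\Theta\in L^\infty(0,T;\mathbb R^{m\times n})$. We write
$$
A_\Theta=A+B\Theta,\qquad C_\Theta=C+D\Theta,\qquad \mathcal L_\Theta P=PA_\Theta+A_\Theta^\top P+C_\Theta^\top PC_\Theta .
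$$
Let $P^\Theta$ solve the family of Lyapunov equations
$$
\begin{cases}\partial_sP(t,s)+\mathcal L_{\Theta(s)}P(t,s)+Q(t,s)+\Theta(s)^\top R(t,s)\Theta(s)=0,&0\le t\le s\le T,\\ P(t,T)=G(t).\end{cases}\tag{1.3}
$$
Then $V^\Theta(t)=P^\Theta(t,t)$ is the matrix of the cost $J(t,\cdot\,;\Theta X)$. For $V\ge0$, put
$$
\mathcal K(t,V)=-[R(t,t)+D(t)^\top VD(t)]^{-1}[B(t)^\top V+D(t)^\top VC(t)].
$$
The *equilibrium Riccati equation* (ERE) is (1.3) coupled with
$$
\Theta(t)=\mathcal K(t,V^\Theta(t)).\tag{1.4}
$$
Its solutions yield closed-loop equilibrium strategies; see [16, 9] for the precise definition and the verification theorem. All our statements concern (1.3)–(1.4). The Picard iteration for this equation is
$$
V_k=V^{\Theta_k},\qquad \Theta_{k+1}(t)=\mathcal K(t,V_k(t)),\qquad k\ge0.\tag{1.5}
$$
This is *policy iteration*. At each round, the controller at every time $t$ responds optimally to the strategy of the previous round.

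If the weights do not depend on $t$, then $V_{k+1}\le V_k$, and convergence is classical [7, 14, 17]. Two difficulties arise in general.

- The values need not decrease, because the update at time $s$ serves $J(s,\cdot)$ rather than $J(t,\cdot)$.
- The controls are unbounded, and the map $\Theta_k\mapsto\Theta_{k+1}$ is only locally Lipschitz. A bound for the solution of the ERE gives no bound for the iterates.

Ma and Wang [12] asked whether a Picard sequence can be made to converge to the solution of the ERE. For weights that are $C^1$ and monotone in $t$, they proved that (1.5) contracts a suitable ball on a short terminal interval. They reached $[0,T]$ by passing to the limit, freezing the result, and restarting on the next interval. This leaves open the following question: *does (1.5) itself converge on $[0,T]$, from an arbitrary initial strategy?*

We work under the standard positivity conditions and the matching condition
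$$
C=cI+DF+BH,\qquad DH=0,\tag{1.6}
$$
where $c$ is a bounded scalar function and $F,H$ are bounded matrix functions. In this class the answer depends on the regularity of the weights in $t$.

**Lipschitz weights.** The iteration converges for every horizon, dimension and initial strategy (Theorem 4.1). Monotonicity of the weights is not needed. After $O(\log(2+\|V_0\|))$ steps, the error $j$ steps later is at most $\mathcal C^j/(2j)!$. Both orders are attained (Proposition 4.2).

**Hölder weights.** The iteration can diverge, even for a deterministic problem with a uniquely solvable ERE and weights that are Hölder continuous of every order less than one (Theorem 5.1).

We do not know whether (1.6) can be dropped from the first result. The proofs proceed as follows.

(i) On a short interval, one step can increase the regularized value only by a factor close to one, provided that it does so at the right endpoint (Proposition 3.1). This alone would still allow exponential growth in $k$.

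(ii) Consider an index $k$ that maximizes $\log\det(V_k(t)+\lambda I)$. By (i), no direction has grown much at this step. By maximality, no direction can have dropped much either. So $V_{k-1}(t)$ is relatively close to $V_k(t)$, and $V_k$ nearly obeys a Riccati equation at $t$. This gives a maximum principle in $k$ (Proposition 3.2).

(iii) Bounded iterates converge, and convergence supplies the hypothesis of (i) on the next interval. The intervals have a fixed length and serve only in the proof.

(iv) For divergence, we make the feedback of each step excite a parametric resonance. This produces a much larger value, which drives a stronger resonance at the next step.

Section 2 contains the assumptions and four lemmas. The a priori estimates are proved in Section 3, convergence in Section 4, and divergence in Section 5. The Appendix proves a matrix inequality.

### 1.1 Literature review on some related topics

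The ERE goes back to Yong [15, 16], who solved it for monotone weights by a multi-person game. Further results appear in [1, 9, 12], and the piecewise Picard method is extended to forward-backward systems in [10]. The results of [12, 16] allow arbitrary $C$. Our subject is the convergence of (1.5) rather than solvability.

Iterated best responses were used for time-inconsistent stopping by Huang and Nguyen-Huu [5]. For control problems, Dai, Dong and Jia [3] proved local convergence of policy iteration in a mean-variance model. Huang, Yu and Zhang [6] proved global convergence at an exponential rate for entropy-regularized problems with bounded data and uncontrolled diffusion. Cao and Wang [2] treat regularized Markov decision problems. They prove convergence under strong discounting and give a counterexample under weak discounting. Lü, Ma and Wang [11] solve the equilibrium HJB equation with a compact control set by a different iteration, which solves a nonlinear Bellman equation at each step. In [6, 11] the values are bounded in advance because the costs are bounded. For (1.5), obtaining such a bound is the main problem.

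We take from [1, 12] the idea of differentiating the diagonal value. The observation that this derivative can be estimated independently of the strategy is central in [11], and Lemma 2.1 is an LQ version of it. Factorial estimates for Volterra inequalities are classical, as is the use of determinants for linear and Riccati equations.

## 2 Preliminary

Let $\mathbb S^n$ be the space of symmetric $n\times n$ matrices, with its usual order. We write $P[x]=x^\top Px$. The operator norm is $|\cdot|$, the Frobenius norm is $|\cdot|_F$, and $\|\cdot\|$ is the essential supremum of $|\cdot|$ over $[0,T]$. We use the following assumptions.

**(H1)** The coefficients $A,B,C,D$ are deterministic, bounded and measurable. The weights $Q,R,G$ are deterministic, symmetric and continuous.

**(H2)** $Q\ge0$, $G\ge0$, and $R\ge\delta I$ for some $\delta>0$.

**(H3)** There is an $L$ such that, for $t\le r\le s$,
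$$
|Q(r,s)-Q(t,s)|+|R(r,s)-R(t,s)|+|G(r)-G(t)|\le L(r-t).
$$

**(H4)** There are bounded measurable functions $c:[0,T]\to\mathbb R$ and $F,H:[0,T]\to\mathbb R^{m\times n}$ satisfying (1.6).

**Remark 2.1.** Assumption (H4) holds in each of the following cases:

- $C=cI$, with arbitrary $B$ and $D$. This includes $C=0$ and every problem with $n=1$.
- $DD^\top$ is uniformly positive definite, with arbitrary $B$ and $C$.
- $D=0$ and $C=BH$, so that the noise enters through the control channels. This allows arbitrary $C$ when $BB^\top$ is uniformly positive definite.

The letter $\mathcal C$ denotes constants depending only on $T,n,m,\delta,L$ and the bounds in (H1) and (H4). They never depend on a strategy. Suppressing $t$, we set
$$
\mathcal H(V,\Theta)=\mathcal L_\Theta V+Q(t,t)+\Theta^\top R(t,t)\Theta,\qquad \widehat R(V)=R(t,t)+D^\top VD.
$$
For $V\ge0$, completing the square gives
$$
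\mathcal H(V,\Theta)=\mathcal H(V,\mathcal K(V))+(\Theta-\mathcal K(V))^\top\widehat R(V)(\Theta-\mathcal K(V)).\tag{2.1}
$$

**Lemma 2.1.** *Let (H1)–(H3) hold. For every strategy $\Theta$, the function $V=V^\Theta\ge0$ is Lipschitz continuous, and*
$$
\pm[P^\Theta(r,s)-P^\Theta(t,s)]\le\mathcal C(r-t)(I+V(s)),\qquad t\le r\le s,\tag{2.2}
$$
$$
\pm[\dot V+\mathcal H(V,\Theta)]\le\mathcal C(I+V)\quad\text{a.e.}\tag{2.3}
$$

*Proof.* Let $X$ be the closed-loop state starting from $(s,x)$, and let $u=\Theta X$. By Itô's formula, $P^\Theta(t,s)[x]$ is the cost of $(X,u)$ on $[s,T]$ computed with the weights of time $t$. In particular $V\ge0$ and $\delta\,\mathbb E\int_s^T|u|^2\le V(s)[x]$. The standard estimate for (1.1), with $u$ regarded as an input, gives
$$
\sup_{s\le\tau\le T}\mathbb E|X(\tau)|^2\le\mathcal C\Big(|x|^2+\mathbb E\int_s^T|u|^2\Big).
$$
Together with (H3), this proves (2.2). By (1.3) and (2.2),
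$$
V(r)-V(t)=P^\Theta(r,r)-P^\Theta(t,r)-\int_t^r\mathcal H(V,\Theta)\,ds+O((r-t)^2),
$$
where the remainder may depend on $\Theta$. Hence $V$ is Lipschitz. Dividing by $r-t$ and letting $r\downarrow t$ at Lebesgue points gives (2.3). ∎

**Lemma 2.2.** *Let $\Theta$ be a strategy, let $\ell\ge0$ be integrable, and let $\mathcal N\ge0$ be a matrix function. Suppose that $U,\widetilde U:[t,\tau]\to\mathbb S^n$ are absolutely continuous and*
$$
\dot U+\mathcal L_\Theta U+\mathcal N\le\ell U,\qquad \dot{\widetilde U}+\mathcal L_\Theta\widetilde U+\mathcal N\ge-\ell\widetilde U\quad\text{a.e.}
$$
*If $\widetilde U(\tau)\le\rho\, U(\tau)$ with $\rho\ge1$, then $\widetilde U(t)\le\rho\exp\big(2\int_t^\tau\ell\big)U(t)$.*

*Proof.* Put $\varrho(s)=\rho\exp(2\int_s^\tau\ell)$ and $Z=\varrho U-\widetilde U$. Then
$$
\dot Z+\mathcal L_\Theta Z+\ell Z\le-(\varrho-1)\mathcal N\le0 .
$$
So $\exp(\int_t^s\ell)\,\mathbb E\,Z(s)[X(s)]$ is nonincreasing along every closed-loop state. Since $Z(\tau)\ge0$, we get $Z(t)\ge0$. ∎

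**Lemma 2.3.** *Let (H1) hold. Let $\Theta,\widetilde\Theta$ be strategies, and put $\Delta=\widetilde\Theta-\Theta$ and $P=P^\Theta$. Let $\widetilde\Phi(t,\cdot)$ be the closed-loop fundamental matrix of $\widetilde\Theta$ starting at $t$. Then*
$$
V^{\widetilde\Theta}(t)-V^\Theta(t)=\mathbb E\int_t^T\widetilde\Phi^\top\Big[\Delta^\top g+g^\top\Delta+\Delta^\top\big(R(t,s)+D^\top P(t,s)D\big)\Delta\Big]\widetilde\Phi\,ds,\tag{2.4}
$$
*where $g(t,s)=B(s)^\top P(t,s)+D(s)^\top P(t,s)C_\Theta(s)+R(t,s)\Theta(s)$.*

*Proof.* Subtracting the equations (1.3) shows that $Z=P^{\widetilde\Theta}(t,\cdot)-P(t,\cdot)$ vanishes at $T$, and that $-(\dot Z+\mathcal L_{\widetilde\Theta}Z)$ equals the bracket in (2.4). Apply Itô's formula to $\widetilde\Phi^\top Z\widetilde\Phi$. ∎

The next lemma is the only place where (H4) is used. It is proved in the Appendix.

**Lemma 2.4.** *Let (H1), (H2) and (H4) hold. There are constants $\lambda\ge1$ and $\eta\in(0,1)$ with the following property. For a.e. $t$ and all $V,\widetilde V\ge0$ satisfying $\pm(\widetilde V-V)\le\eta(V+\lambda I)$,*
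$$
\operatorname{tr}\big[(V+\lambda I)^{-1}\mathcal H(V,\mathcal K(\widetilde V))\big]\le\mathcal C .
$$

## 3 A priori estimates

Throughout Sections 3 and 4, $(\Theta_k,V_k)$ is given by (1.5), with an arbitrary strategy $\Theta_0$. We begin with a weak form of policy improvement.

**Proposition 3.1.** *Let (H1)–(H3) hold. There are constants $\kappa\in(0,1]$ and $\ell\ge1$, independent of $\Theta_0$, with the following property. If $\rho\ge1$ and*
$$
V_{k+1}(\tau)+\kappa I\le\rho\,(V_k(\tau)+\kappa I),
$$
*then for all $t\le\tau$ and $\mu\ge1$,*
$$
V_{k+1}(t)+\mu I\le\rho\, e^{2\ell(\tau-t)}(V_k(t)+\mu I).\tag{3.1}
$$
*In particular,*
$$
1+\|V_k\|\le e^{2\ell Tk}(1+\|V_0\|).\tag{3.2}
$$

*Proof.* Since $\mathcal L_\Theta I\le\mathcal C(I+\Theta^\top\Theta)$, we can choose $\kappa\in(0,1]$ such that
$$
\mathcal N(\Theta):=Q(t,t)+\Theta^\top R(t,t)\Theta+\delta I-\kappa\mathcal L_\Theta I\ge0\quad\text{for every matrix }\Theta .
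$$
Put $U_k=V_k+\kappa I$. Then $\mathcal L_\Theta U_k+\mathcal N(\Theta)=\mathcal H(V_k,\Theta)+\delta I$. By (2.3), there is an $\ell\ge1$ such that
$$
\pm[\dot U_k+\mathcal L_{\Theta_k}U_k+\mathcal N(\Theta_k)]\le\ell U_k\quad\text{for all }k.
$$
By (2.1), the inequality with the plus sign remains true when $\Theta_k$ is replaced by $\Theta_{k+1}$. Lemma 2.2, applied with $\Theta=\Theta_{k+1}$, gives $U_{k+1}(t)\le\rho e^{2\ell(\tau-t)}U_k(t)$. Adding $(\mu-\kappa)I$ yields (3.1). Since $V_k(T)=G(T)$ for every $k$, the choice $\tau=T$, $\rho=\mu=1$ gives (3.2). ∎

With $\lambda$ and $\eta$ from Lemma 2.4, define
$$
f_k(t)=\log\det(V_k(t)+\lambda I),\qquad\gamma=\frac{\log(1+\eta)}{n},\qquad h=\frac{\gamma}{4\ell}.
$$
Note that $f_k\ge0$ and $|V_k|\le e^{f_k}$.

**Proposition 3.2.** *Let (H1)–(H4) hold. Let $\tau\in(0,T]$ and $\tau'=\max\{\tau-h,0\}$. Suppose that*
$$
f_k(\tau)\le b,\qquad|V_{k+1}(\tau)-V_k(\tau)|\le\kappa\gamma/2\qquad\text{for all }k\ge k_0.\tag{3.3}
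$$
*Put $b_*=\max_{[\tau',\tau]}f_{k_0}$. Then*
$$
f_k(t)\le\max\{b,\;b_*-\gamma(k-k_0)\}+\mathcal C(\tau-t),\qquad t\in[\tau',\tau],\ k\ge k_0.\tag{3.4}
$$

*Proof.* By (3.3), Proposition 3.1 applies with $\rho=e^{\gamma/2}$. Hence
$$
V_k+\lambda I\le e^\gamma(V_{k-1}+\lambda I)\quad\text{on }[\tau',\tau],\qquad k>k_0.\tag{3.5}
$$
Let $b_k=\max\{b,b_*-\gamma(k-k_0)\}$, so that $b_{k-1}\le b_k+\gamma$. Fix $k_1>k_0$ and put
$$
\varphi(t)=\max_{k_0\le k\le k_1}(f_k(t)-b_k).
$$
The function $\varphi$ is Lipschitz and $\varphi(\tau)\le0$.

Take $t\in(\tau',\tau)$ with $\varphi(t)>0$. After discarding a null set, we may assume that $\varphi$ and all the $V_k$ are differentiable at $t$, and that (2.3) and Lemma 2.4 hold there. Let $k$ attain the maximum. Since $f_{k_0}\le b_{k_0}$, we have $k>k_0$. Therefore
$$
f_{k-1}(t)\le f_k(t)+\gamma .
$$
Consider the eigenvalues of $(V_k+\lambda I)^{-1}(V_{k-1}+\lambda I)$ at $t$. Their product is at most $e^\gamma$, and by (3.5) each is at least $e^{-\gamma}\ge1-\eta$. So each is at most $e^{n\gamma}=1+\eta$. In other words,
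$$
\pm(V_{k-1}-V_k)\le\eta(V_k+\lambda I)\quad\text{at }t.
$$
The function $\varphi-f_k$ has a minimum at $t$, and $\Theta_k=\mathcal K(V_{k-1})$. By (2.3) and Lemma 2.4,
$$
-\dot\varphi(t)=-\dot f_k(t)\le\operatorname{tr}\big[(V_k+\lambda I)^{-1}\mathcal H(V_k,\mathcal K(V_{k-1}))\big]+\mathcal C\le\mathcal C .
$$
Thus $-\dot\varphi\le\mathcal C$ a.e. on $\{\varphi>0\}$, and so $\varphi(t)\le\mathcal C(\tau-t)$. The constant does not depend on $k_1$, which proves (3.4). ∎

## 4 Convergence of the iteration

### 4.1 Convergence of bounded iterates

**Proposition 4.1.** *Let (H1)–(H3) hold. Suppose that $|V_k|\le M$ on $[\tau,T]$ for all $k\ge k_0$. Then the ERE on $[\tau,T]$ has a unique solution. Its diagonal value $V^*$ satisfies*
$$
\sup_{[\tau,T]}|V_{k_0+j}-V^*|\le\frac{\mathcal C_M^{\,j}}{(2j)!},\qquad j\ge1,
$$
*where $\mathcal C_M$ depends only on $M$ and the data.*

*Proof.* The map $\mathcal K(t,\cdot)$ is bounded and Lipschitz on $\{V\ge0:|V|\le M\}$, uniformly in $t$. By (2.4), for continuous $U,\widetilde U$ with values in this set,
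$$
|V^{\mathcal K(\widetilde U)}(t)-V^{\mathcal K(U)}(t)|\le\mathcal C_M\int_t^T|\widetilde U-U|\,ds.\tag{4.1}
$$
Hence $|V_{k_0+j+1}-V_{k_0+j}|\le2M(\mathcal C_MT)^j/j!$. So $V_k$ converges uniformly on $[\tau,T]$ to some $V^*$. By (4.1), the strategy $\Theta^*=\mathcal K(V^*)$ satisfies $V^{\Theta^*}=V^*$, and therefore solves the ERE. Uniqueness follows from (4.1), with a larger $M$ if necessary, and Gronwall's inequality.

To get the rate, apply (2.4) with $\Theta=\Theta^*$. Equation (1.4) says that $g(s,s)=0$. By (2.2) and (H3), it follows that $|g(t,s)|\le\mathcal C_M(s-t)$. Thus $\epsilon_j(r)=|V_{k_0+j}-V^*|(T-r)$ satisfies
$$
\epsilon_{j+1}(r)\le\mathcal C_M\int_0^r\big[(r-\sigma)+\epsilon_j(\sigma)\big]\epsilon_j(\sigma)\,d\sigma.\tag{4.2}
$$
From (4.1) we also have, for $j\ge1$,
$$
\epsilon_j(r)\le2M(\mathcal C_Mr)^j/j!\le\mathcal C'r/j,
$$
where $\mathcal C'$ depends only on $M$ and the data. We use this bound inside the bracket in (4.2). If $\epsilon_j(r)\le a\,r^{2j-1}/(2j-1)!$, we obtain
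$$
\epsilon_{j+1}(r)\le\mathcal C_M(1+2\mathcal C')\,a\,\frac{r^{2j+1}}{(2j+1)!}.
$$
Since $\epsilon_1(r)\le\mathcal C'r$, induction gives the result after enlarging $\mathcal C_M$. ∎

### 4.2 Global convergence

**Theorem 4.1.** *Let (H1)–(H4) hold. Then the ERE has a unique solution on $[0,T]$, with strategy $\Theta^*$ and diagonal value $V^*$. For every initial strategy $\Theta_0$, there is an index $k_0\le\mathcal C\log(2+\|V_0\|)$ such that the iteration (1.5) satisfies*
$$
\|V_{k_0+j}-V^*\|+\|\Theta_{k_0+j+1}-\Theta^*\|\le\frac{\mathcal C^j}{(2j)!},\qquad j\ge1.\tag{4.3}
$$
*Moreover, $\sup_k\|V_k\|\le(2+\|V_0\|)^{\mathcal C}$. The constant $\mathcal C$ does not depend on $\Theta_0$.*

*Proof.* Put $\tau_i=\max\{T-ih,0\}$ and $\mu_0=\log(2+\|V_0\|)$. We claim that for each $i$ there are constants $M_i,c_i$, independent of $\Theta_0$, and an index $k_i'\le c_i\mu_0$ such that
$$
|V_k|\le M_i\quad\text{on }[\tau_i,T],\qquad k\ge k_i'.\tag{4.4}
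$$
For $i=0$ this holds with $k_0'=0$, because $V_k(T)=G(T)$.

Assume (4.4), with $\tau_i>0$. By Proposition 4.1, there is a $j_i$, independent of $\Theta_0$, such that (3.3) holds at $\tau=\tau_i$ from the index $k_i'+j_i$ onwards, with $b=n\log(M_i+\lambda)$. By (3.2), the corresponding number $b_*$ satisfies
$$
b_*\le\mathcal C(k_i'+j_i+\mu_0).
$$
Put $k_{i+1}'=k_i'+j_i+\lceil b_*/\gamma\rceil$. This is at most a constant times $\mu_0$. For $k\ge k_{i+1}'$, Proposition 3.2 gives $|V_k|\le e^{b+\mathcal Ch}$ on $[\tau_{i+1},\tau_i]$. This proves the claim for $i+1$.

Since $h$ depends only on the data, $\tau_i=0$ for $i=\lceil T/h\rceil$. Take $k_0=k_i'$ for this $i$. Proposition 4.1 and the local Lipschitz continuity of $\mathcal K$ give unique solvability and (4.3). The last bound follows from (3.2) for $k\le k_0$, and from (4.4) for $k\ge k_0$. ∎

**Remark 4.1.** Propositions 3.1 and 4.1 do not use (H4). So for arbitrary $C$, under (H1)–(H3), the values grow at most exponentially in $k$, and they converge uniformly if and only if they are bounded. Whether they are always bounded remains open.

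### 4.3 Optimality of the estimates

**Proposition 4.2.** *Let $n=m=T=1$, $A=C=D=Q=0$, $B=R=1$ and $G(t)=1+t$. Let $\Theta_0\equiv-M$ with $M\ge4$. Then $\|V_0\|\le M$ and $\|V^*\|\le2$. Moreover,*
$$
V_k(0)\ge4^{-k-1}M\quad\text{whenever }4^{k+1}\le M,
$$
*and there is a $c_M>0$ such that*
$$
V_k(0)-V^*(0)\ge\frac{c_M^{\,k+1}}{(2k+2)!}\quad\text{for all }k\ge0.
$$

*Proof.* Put $V_{-1}=M$, so that $\Theta_k=-V_{k-1}$ for all $k\ge0$. Let $\Phi_k(t,s)=\exp(-\int_t^sV_{k-1})$ and $\Phi^*(t,s)=\exp(-\int_t^sV^*)$. The value $V_0(t)$ is a convex combination of $1+t$ and $M/2$. Also $\dot V^*=(V^*)^2+\Phi^*(t,1)^2\ge0$, so $V^*\le V^*(1)=2$.

Suppose that $V_{k-1}\ge v>0$ on $[0,\tau]$. For $t\le\tau-1/v$,
$$
V_k(t)\ge v\int_t^{t+1/v}V_{k-1}(s)\Phi_k(t,s)^2ds\ge\frac v2(1-e^{-2})\ge\frac v4 .
$$
Start from $v=M$ and $\tau=1$. If $4^{k+1}\le M$, the total time lost in $k+1$ applications is $\sum_{i=0}^k4^i/M<1$. This gives the first lower bound.

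For the second, put $\epsilon_k=V_k-V^*$. With $\Theta=\Theta^*$ we have $g(t,s)=(t-s)\Phi^*(s,1)^2$, and (2.4) reads
$$
\epsilon_{k+1}(t)=\int_t^1\Phi_{k+1}(t,s)^2\big[2(s-t)\Phi^*(s,1)^2\epsilon_k(s)+\epsilon_k(s)^2\big]ds.
$$
Since $\epsilon_{-1}\ge1$, every $\epsilon_k$ is nonnegative. By Theorem 4.1, the $\Phi_k$ are bounded below uniformly in $k$. Hence $\epsilon_{k+1}(t)\ge c_M\int_t^1(s-t)\epsilon_k(s)ds$, and iteration completes the proof. ∎

So a logarithmic number of initial steps is necessary, and the factorial in (4.3) is of the right order. In particular, the quadratic convergence of the time-consistent iteration is lost.

## 5 The case with Hölder continuous weights

We now show that (H3) cannot be replaced by a Hölder condition.

**Theorem 5.1.** *Let $n=2$, $m=1$, $T=2$, $A=C=D=0$ and $Q=0$. There exist a continuous $B$, a Lipschitz continuous $G>0$, and a function $R:[0,2]^2\to[\frac12,\frac32]$ that is Hölder continuous of every order $\alpha<1$, with the following properties.*

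(i) *The ERE has a unique solution on $[0,2]$.*

(ii) *The iteration (1.5) with $\Theta_0=0$ satisfies*
$$
V_k(t)\ge\tfrac14\exp(2^{k/2})\,I,\qquad t\in[0,1],\ k\ge0 .
$$

*In particular, $\|\Theta_k\|\to\infty$.*

These data satisfy (H1), (H2) and (H4). The mechanism is as follows. A large feedback gain can force the state to follow a rotating line. If the value matrix oscillates in step with the rotation, the state grows exponentially in the total variation of the oscillation. A single resonance expands only one direction, so we use two at each stage.

*Proof.* **Step 1. The form of the data.** Let $t_j=1+2^{-j}$ and $\mathcal T_j=[t_{j+1},t_j]$ for $j\ge0$. Fix a large integer $p_0$, and put
$$
p_j=p_0+j,\qquad\nu_j=2^{p_j},\qquad\nu_j'=\nu_j^{2p_j+2},\qquad\Lambda_j=\exp(\sqrt{\nu_j}).
$$
We take $B=0$ on $[0,1]$, and
$$
G(t)=\Lambda_0\big(I+a_0(t)\operatorname{diag}(1,0)\big),\qquad R(t,s)=1+\sum_{j\ge1}a_j(t)\chi_j(s).
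$$
Here $a_j$ and $\chi_j$ are Lipschitz functions that vanish outside $\mathcal T_j$ and $\mathcal T_{j-1}$, respectively. They will satisfy $|a_j|\le\frac12$ and $0\le\chi_j\le1$, and we will have $|B|\le1$. Since $R(t,t)=1$, the update is $\Theta_{k+1}=-B^\top V_k$.

We introduce two cost matrices for the strategy $\Theta_k$, started at time $t$:

- $P_k(t)$ is the matrix of $\int_t^2u^2ds+\Lambda_0|X(2)|^2$.
- $Z_k^j(t)$ is the matrix of $\int_t^2\chi_ju^2ds$ if $j\ge1$, and of $\Lambda_0X_1(2)^2$ if $j=0$.

Then $0\le Z_k^j\le P_k$. Put $S=BB^\top$ and $V_{-1}=0$. On $\mathcal T_j$ we have $V_k=P_k+a_jZ_k^j$ and
$$
\dot P_k=P_kSV_{k-1}+V_{k-1}SP_k-V_{k-1}SV_{k-1},\qquad\dot Z_k^j=Z_k^jSV_{k-1}+V_{k-1}SZ_k^j.\tag{5.1}
$$
For $t\ge1$, the bound $|B|\le1$ gives $|X(t)|\le|X(2)|+(\int_t^2u^2)^{1/2}$. Hence
$$
P_k\ge\tfrac12I.\tag{5.2}
$$

The iterates on $[t,2]$ depend only on the data on that interval, so we can construct the data backwards. Suppose that $B$ on $[t_j,2]$, the $a_i$ with $i<j$, and the $\chi_i$ with $i\le j$ have been defined. The induction hypothesis is that, at time $t_j$,
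$$
P_j\ge\Lambda_jI,\qquad P_j\ge\Lambda_jP_k\quad(k<j),\qquad w_1-w_2\ge\tfrac15,\tag{5.3}
$$
where $w_1\ge w_2$ are the eigenvalues of $P_j^{-1}Z_j^j$. This holds for $j=0$. We also assume that $\int|\dot a_i|=O(\nu_i')$ for $i<j$, which will be clear from Step 3.

In Steps 2–5 we fix $j$ and drop it from $p,\nu,\nu',\Lambda$. The constants in $O(\cdot)$ are absolute, and $o(\cdot)$ refers to $p\to\infty$, uniformly in $j\le p$. All the estimates therefore hold for every $j$ once $p_0$ is large.

**Step 2. Normalization.** On $\mathcal T_i$, $i<j$, equation (5.1) gives
$$
\dot V_k+\mathcal H(V_k,\Theta_k)=\dot a_iZ_k^i,\qquad 0\le Z_k^i\le2V_k .
$$
By (2.1) and Lemma 2.2 with $\ell=2\sum_{i<j}|\dot a_i|$, we get $V_{k+1}(t_j)\le\rho V_k(t_j)$ for all $k$, where
$$
\log\rho=4\sum_{i<j}\int|\dot a_i|=O(2^{-4p}\nu').
$$
At $t_j$ we have $V_k=P_k$ and $P_0=\Lambda_0I$. Thus $P_{j+1}\le\rho P_j$. By (5.2), also $P_j\le\rho^j\Lambda_0I\le2\rho^j\Lambda_0P_{j+1}$.

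Now change the state coordinates linearly so that
$$
P_j(t_j)=I,\qquad Z_j^j(t_j)=\bar Z:=\operatorname{diag}(w_1,w_2).
$$
The equations (5.1) keep their form, and we use these coordinates until the end of Step 5. In them,
$$
P_k(t_j)\le\Lambda^{-1}I\quad(k<j),\qquad e^{-\nu'}I\le P_{j+1}(t_j)\le e^{\nu'}I.\tag{5.4}
$$
By (5.3), the original length of a vector is at most $\Lambda^{-1/2}$ times its new length.

**Step 3. Definition of the data on $\mathcal T_j$.** Divide $\mathcal T_j$ into four equal intervals. Call the second the *early phase* and the fourth the *late phase*. On the first and third, set $B=0$ and $a_j=0$. Let $\chi_{j+1}$ equal one on the early phase, and let it decrease linearly to zero across the two adjacent intervals. Put
$$
\varepsilon=\nu^{-p},\quad N=\nu^{p+1},\qquad\varepsilon'=(\nu')^{-p},\quad N'=(\nu')^{p+1},\qquad\omega=(\varepsilon')^{-2}.
$$

On each phase, choose a nondecreasing $C^1$ function $\sigma(t)$ with range $[0,\bar\sigma]$. We require that $\dot\sigma$ vanish at both ends of the phase and that $\dot\sigma=O(2^j\bar\sigma)$. We define $\bar\sigma$, $a_j$ and a function $r(\sigma)$ as follows.

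- On the late phase,
$$
\bar\sigma=2\pi N',\qquad a_j=-\frac{2\varepsilon'\sin2\sigma}{w_1-w_2},\qquad r=-\omega .
$$
- On the early phase,
$$
\bar\sigma=2\pi N+\theta,\qquad a_j=\frac{2\varepsilon\,\psi(\sigma)}{w_1-w_2},\qquad r=\varepsilon\big(\psi(\sigma)^2-\tfrac14\big).
$$
Here $\psi(\sigma)=\sin2\sigma$ for $\sigma\le2\pi N$, and $\psi=0$ afterwards. The angle $\theta\in[0,\pi)$ is chosen in Step 5, once the late phase has been constructed.

Let $e=(\cos\sigma,\sin\sigma)^\top$ and $e^\perp=(-\sin\sigma,\cos\sigma)^\top$. On both phases set
$$
v=V_j[e],\qquad q=e^\top V_je^\perp,\qquad d=-(rv+q),\qquad B=\sqrt{\dot\sigma/d}\;(re+e^\perp).\tag{5.5}
$$
Substituting (5.5) into (5.1) for $k\le j$ gives a finite system of ODEs, which we solve backwards from $t_j$.

We show that its solution exists throughout $\mathcal T_j$ and satisfies
$$
|P_j-I|+|Z_j^j-\bar Z|\le(\varepsilon')^2,\qquad|P_k|\le2/\Lambda\quad(k<j).\tag{5.6}
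$$
As long as (5.6) holds, $V_j=I+a_j\bar Z+O((\varepsilon')^2)$. Since $e^\top\bar Ze^\perp=-\frac12(w_1-w_2)\sin2\sigma$, we get
$$
\begin{aligned}
&\text{late phase:}&& v=1+O(\varepsilon'),&& q=\varepsilon'\sin^22\sigma+O((\varepsilon')^2),&& d=\omega(1+o(1));\\
&\text{early phase:}&& v=1+O(\varepsilon),&& q=-\varepsilon\psi^2+O(\varepsilon^2),&& d=\tfrac{\varepsilon}{4}(1+o(1)).
\end{aligned}\tag{5.7}
$$
In particular, $d$ stays away from zero, and $|B|^2\le\Sigma_j:=(\nu')^{3p+2}$. By (5.1), $P_j$ and $Z_j^j$ then change by $O(\Sigma_j/\Lambda)$, and each $P_k$ with $k<j$ changes by $O(\Sigma_j/\Lambda^2)$. Now $\log\Sigma_j=O(p^3)$, whereas $\log\Lambda=2^{p/2}$. So the inequalities (5.6) remain strict, and the solution extends to all of $\mathcal T_j$.

The resulting $B$ is continuous and vanishes at the ends of both phases. In the original coordinates,
$$
|B|^2\le\Sigma_j/\Lambda_j\le2^{-j-3}\quad\text{on }\mathcal T_j.\tag{5.8}
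$$

Definition (5.5) prescribes one trajectory of the next closed-loop system $\dot X=-BB^\top V_jX$. Indeed, direct substitution shows that on each phase
$$
x(t)=\exp\Big(\int_0^{\sigma(t)}r\Big)\,e
$$
is a solution, and that its control $u=-B^\top V_jx$ satisfies
$$
u^2=d\,|x|^2\dot\sigma.\tag{5.9}
$$
Since $V_j[re+e^\perp]=(d^2+\det V_j)/v$, we also have
$$
\operatorname{tr}(BB^\top V_j)=\dot\sigma\Big(-r-\frac qv+\frac{\det V_j}{vd}\Big).\tag{5.10}
$$

**Step 4. The late phase.** Let $\Phi$ be the transition matrix of $\dot X=-BB^\top V_jX$ across the late phase. Let $\Gamma$ be the value of $P_{j+1}$ at its left endpoint. By (5.7), (5.10) and Liouville's formula,
$$
\det\Phi=\exp\big(-2\pi N'\omega+\pi\nu'(1+o(1))\big).
$$
The prescribed trajectory starts with length one and ends with length $e^{-2\pi N'\omega}$. As the dimension is two, it follows that $|\Phi|\ge e^{3\nu'}$. Since $\Gamma\ge\Phi^\top P_{j+1}(t_j)\Phi$, the lower bound in (5.4) gives $\lambda_{\max}(\Gamma)\ge e^{5\nu'}$.

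On the other hand, by (5.4), (5.7) and (5.9), the total cost of the prescribed trajectory is at most
$$
(1+o(1))\int_0^\infty\omega e^{-2\omega\sigma}d\sigma+e^{\nu'-4\pi N'\omega}\le1.
$$
Therefore
$$
\lambda_{\min}(\Gamma)\le1,\qquad\lambda_{\max}(\Gamma)\ge e^{5\nu'}.\tag{5.11}
$$

**Step 5. The early phase.** Choose $\theta$ so that $(\cos\theta,\sin\theta)^\top$ is an eigenvector for $\lambda_{\min}(\Gamma)$. Let $\Psi$ be the transition matrix across the early phase. Let $\Gamma_1$ be the matrix of the control cost incurred during that phase, and put $\Gamma_2=\Psi^\top\Gamma\Psi$. Since $B=0$ off the two phases,
$$
P_{j+1}(t_{j+1})=\Gamma_1+\Gamma_2,\qquad Z_{j+1}^{j+1}(t_{j+1})=\Gamma_1 .
$$

On this phase $\int_0^\sigma r=\varepsilon\sigma/4+O(\varepsilon)$. So the prescribed trajectory starts at a unit vector $x_0$ and ends in the chosen eigendirection, with length
$$
K=e^{\pi\nu/2}(1+o(1)).
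$$
By (5.7), (5.9) and (5.11),
$$
\Gamma_1[x_0]=\big(\tfrac12+o(1)\big)K^2,\qquad\Gamma_2[x_0]\le K^2.\tag{5.12}
$$

Let $y_0$ be a unit vector with $\Psi y_0\perp\Psi x_0$. Then $\Psi y_0$ is an eigenvector for $\lambda_{\max}(\Gamma)$. Over the early phase,
$$
\int|B|^2dt=O(N/\varepsilon)=O(\nu'/\nu).
$$
Hence all transition matrices within this phase, and their inverses, have norm at most $e^{o(\nu')}$. It follows that
$$
\Gamma_1[y_0]\le e^{2\nu'},\qquad\Gamma_2[y_0]\ge e^{4\nu'},\qquad x_0^\top\Gamma_2y_0=0.\tag{5.13}
$$
For $z=\xi x_0+\zeta y_0$, (5.12) and (5.13) give
$$
\Gamma_1[z]^{1/2}+\Gamma_2[z]^{1/2}\ge\tfrac K2|\xi|-e^{\nu'}|\zeta|+e^{2\nu'}|\zeta|\ge\tfrac K2|z|.
$$
Thus $P_{j+1}(t_{j+1})\ge\frac18K^2I\ge2\Lambda_{j+1}I$. By (5.6), $P_k(t_{j+1})\le2I$ for $k\le j$. Together with the comparison of lengths in Step 2, this proves the first two parts of (5.3) for $j+1$.

Finally, the quotient $\Gamma_1[z]/(\Gamma_1+\Gamma_2)[z]$ is at least $\frac14$ at $z=x_0$ and at most $e^{-2\nu'}$ at $z=y_0$. This proves the third part and closes the induction.

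**Step 6. Regularity and divergence.** By (5.8), $B$ is continuous on $[0,2]$. On the early phase of $\mathcal T_j$ we have $|a_j|\le10\nu_j^{-p_j}$ and $|\dot a_j|=O(\nu_j^2)$. On the late phase the same bounds hold with $\nu_j'$ in place of $\nu_j$. Also $|\dot\chi_j|=O(\nu_j)$. Fix $\alpha<1$. By interpolation, for all large $j$,
$$
\|a_j(t)\chi_j(s)\|_{C^\alpha}=O\big(\nu_j^{\,3-p_j(1-\alpha)}\big).
$$
These bounds are summable, so $R\in C^\alpha$.

By (5.1) and the Cauchy–Schwarz inequality,
$$
\dot P_k=P_kSP_k-(V_{k-1}-P_k)S(V_{k-1}-P_k)\le(B^\top P_kB)\,P_k.
$$
The scalar $B^\top P_kB$ does not depend on the coordinates. By (5.6) and (5.8), it is at most $2\Sigma_j/\Lambda_j\le\frac14$ on each $\mathcal T_j$ with $j>k$. Also, (5.6) gives $P_k(t_{k+1})\ge\frac12P_k(t_k)$. Hence
$$
P_k(1)\ge e^{-1/4}P_k(t_{k+1})\ge\tfrac14\Lambda_kI .
$$
For $t\le1$ we have $V_k(t)=P_k(1)$, which proves (ii). A bounded set of strategies has bounded values, so $\|\Theta_k\|\to\infty$.

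**Step 7. Solvability of the ERE.** For each $\tau>1$, the data satisfy (H1)–(H4) on $[\tau,2]$. By Theorem 4.1, the ERE has a unique solution $\Theta^*$ on $(1,2]$. Let $P$ be the cost matrix of $\Theta^*$ defined in the same way as $P_k$, and put $E=V^*-P$. Then $\pm E\le\frac12P$ and $\dot P=PSP-ESE$. Therefore
$$
\frac d{dt}\log\det P=B^\top PB-B^\top EP^{-1}EB\ge0 .
$$
So $\det P\le\Lambda_0^2$. As in (5.2), $P\ge\frac12I$, and hence $|P|\le2\Lambda_0^2$. Thus $\Theta^*$ is bounded on $(1,2]$. On $[0,1]$ we have $B=0$, so (1.4) holds there if and only if $\Theta^*=0$. This proves (i). ∎

**Remark 5.1.** The weight $R$ in Theorem 5.1 is not monotone in $t$. Weights that are monotone but not Lipschitz in $t$ are covered by neither Theorem 4.1 nor Theorem 5.1.

## Appendix

**Proof of Lemma 2.4.** Fix $t$. Write $R=R(t,t)$, $\widehat R=\widehat R(V)$, $U=V+\lambda I$ and $\Theta^\circ=\mathcal K(V)$. Put
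$$
C_0=C-DF=cI+BH,\qquad\beta=|U^{1/2}B\widehat R^{-1/2}|_F,\qquad\zeta=|U^{1/2}C_0U^{-1/2}|_F .
$$
Since $DH=0$, we have $H^\top\widehat RH=H^\top RH$. Therefore
$$
\zeta\le\sqrt n\,|c|+\lambda^{-1/2}|H^\top RH|^{1/2}\beta .
$$
Fix $\lambda\ge1$ so large that $\zeta\le\mathcal C+\beta/4$.

Let $Y=\widehat R^{1/2}(\Theta^\circ+F)U^{-1/2}$. By the definition of $\mathcal K$,
$$
\widehat R(\Theta^\circ+F)=-B^\top U+(\lambda B^\top+RF)-D^\top VC_0 .
$$
We have $|\widehat R^{-1/2}D^\top V^{1/2}|\le1$ and $|V^{1/2}U^{-1/2}|\le1$. It follows that
$$
\big||Y|_F-\beta\big|\le\mathcal C+\zeta\le\mathcal C+\beta/4 .
$$
Since $|U^{-1}V|\le1$, we also have $\operatorname{tr}[U^{-1}\mathcal H(V,-F)]\le\mathcal C+\zeta^2$. Applying (2.1) with $\Theta=-F$ gives
$$
\operatorname{tr}[U^{-1}\mathcal H(V,\Theta^\circ)]\le\mathcal C+\zeta^2-|Y|_F^2\le\mathcal C-\beta^2/4.\tag{A.1}
$$

Now let $E=\widetilde V-V$, so that $|U^{-1/2}EU^{-1/2}|\le\eta$. With $c_1=1+\lambda\|D\|^2/\delta$, we have $D^\top UD\le c_1\widehat R$. If $\eta c_1\le\frac12$, then $\widehat R(\widetilde V)\ge\frac12\widehat R$. Subtracting the equations that define $\mathcal K(\widetilde V)$ and $\Theta^\circ$ gives
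$$
\widehat R(\widetilde V)\big(\mathcal K(\widetilde V)-\Theta^\circ\big)=-B^\top E-D^\top E\big(C_0+D(\Theta^\circ+F)\big).
$$
Consequently,
$$
\big|\widehat R^{1/2}\big(\mathcal K(\widetilde V)-\Theta^\circ\big)U^{-1/2}\big|_F\le2\eta\big(\beta+\sqrt{c_1}\,\zeta+c_1|Y|_F\big)\le\mathcal C\eta(1+\beta).
$$
By (2.1) and (A.1),
$$
\operatorname{tr}\big[U^{-1}\mathcal H(V,\mathcal K(\widetilde V))\big]\le\mathcal C-\beta^2/4+\mathcal C\eta^2(1+\beta)^2 .
$$
For sufficiently small $\eta$, the right-hand side is bounded independently of $\beta$. ∎
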